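\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OMP}{{\rm OMP}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Id}{{\rm Id}}

\begin{document}
\title{How many matrices does instance optimality in probability need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One $n\times N$ matrix can be $(2,2)$ instance optimal only if $n$ is comparable to $N$, whereas a random matrix needs only about $k\log(N/k)$ rows. We ask how many different values the random matrix has to take. For $(q,p)$ instance optimality of order $k$ with failure probability $\epsilon$, where $1<p\le q\le2$, the answer has order $k(N/k)^{2-2/p}/(\epsilon n)$, and Orthogonal Matching Pursuit (OMP) attains it. For $p=q=2$ and moderate undersampling we find the sharp threshold: with $D$ matrices, a constant $C>1$ is attainable, up to an arbitrarily small loss, exactly when $C^2n(\lfloor\epsilon D\rfloor+1)\ge N$. The decoder which reaches this threshold corrects OMP with the help of the matrices that were not drawn. We also show that the threshold is different when $N$ is much larger than $n^2$ and $C$ is close to $1$.
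\end{abstract}

\section{Introduction}

Let $\Sigma_k$ be the set of vectors in $\R^N$ with at most $k$ non-zero entries. For $x\in\R^N$, let $\beta_k(x)$ keep $k$ entries of $x$ of largest modulus and set the others to zero, and put
$$
\sigma_k(x)_p:=\|x-\beta_k(x)\|_p .
$$
The restriction of $x$ to an index set $T$, extended by zero, is written $x_T$. In compressed sensing one observes $y=\Phi x$ for an $n\times N$ matrix $\Phi$ and applies a decoder $\Delta:\R^n\to\R^N$. The benchmark introduced by Cohen, Dahmen and DeVore \cite{CDD} is {\em $(q,p)$ instance optimality of order $k$}:
\begin{equation}\label{eq:io}
\|x-\Delta(\Phi x)\|_q\le C\,\frac{\sigma_k(x)_p}{k^{1/p-1/q}} .
\end{equation}
We always take $C\ge1$. The Restricted Isometry Property (RIP) is measured by $\delta_k$, the least $\delta$ such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ on $\Sigma_k$.

The decoder $\OMP_M$ starts from $\Lambda^0=\emptyset$ and $r^0=y$. It forms $\Lambda^{j+1}$ by adding to $\Lambda^j$ an index at which $|\Phi^Tr^j|$ is largest, lets $c^{j+1}$ minimize $\|y-\Phi c\|_2$ among the vectors supported on $\Lambda^{j+1}$, and sets $r^{j+1}=y-\Phi c^{j+1}$. Its output is $c^M$. Starting from a theorem of Zhang \cite{Zhang} (see also \cite{CDD2}), Xu \cite{Xu} proved two results on this decoder. First, for $1\le p\le q\le2$ and $p\ne2$, it satisfies (\ref{eq:io}) for all $x$ under an RIP condition of order
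$$
L:=k\,(N/k)^{2-2/p}.
$$
By \cite{CDD}, a single matrix does need at least a constant times $L$ rows. Second, if $\Phi=\Phi(\omega)$ is a suitable random matrix on a probability space $\Omega$, then $O(k\log(N/k))$ rows give (\ref{eq:io}) with $p=q=2$ for each fixed $x$, with high probability.

In the first result $\Omega$ is one point, and in the second its size is unrestricted. This note answers the question between them: {\em how large must $\Omega$ be?}

\begin{defn}
A {\em scheme of size $D$} consists of a probability space $\Omega$ with $D$ points and, for each $\omega\in\Omega$, an $n\times N$ matrix $\Phi_\omega$ and a Borel decoder $\Delta_\omega$. It is {\em $(q,p)$ instance optimal} of order $k$, with constant $C$ and failure probability $\epsilon\in[0,1)$, if for each $x$ the pair $(\Phi_\omega,\Delta_\omega)$ satisfies (\ref{eq:io}) with probability at least $1-\epsilon$.
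\end{defn}

Earlier work on the passage from one matrix to a random one varies $\epsilon$ and leaves $\Omega$ free. For $p=q=2$, Gilbert, Ngo, Porat, Rudra and Strauss \cite{GNPRS} showed that the right number of rows has order $k\log(N/k)+\log(1/\epsilon)$, down to $\epsilon=2^{-\Theta(N)}$; see also \cite{LNW}. Small explicit sample spaces are known for the Johnson--Lindenstrauss lemma \cite{KMN,KRS}. We know of no earlier work that determines the least size of an instance optimal scheme.

Throughout, $p':=p/(p-1)$ and
$$
s:=\lfloor\epsilon D\rfloor+1,\qquad \rho:=\frac{N}{ns},\qquad H:=k\log\frac{eN}{k}+\log\frac Ds .
$$
Our lower bounds allow any probabilities on $\Omega$, and our constructions use the uniform distribution. The first theorem says that $D$ matrices divide the deterministic cost $L$ by $s$, and by no more.

\begin{thm}\label{th:qp}
Let $1<p\le q\le2$.
\begin{enumerate}
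\item[(i)] If a scheme of size $D$ is $(q,p)$ instance optimal of order $k$ with constant $C$ and failure probability $\epsilon$, then $ns\ge L/(1+C)^2$.
\item[(ii)] There are absolute constants $C_0,C_1$ such that, whenever $n\ge C_1(H+p'L/s)$, there are matrices $\Phi_1,\dots,\Phi_D$ with the following property. For each $x$, all but at most $\epsilon D$ indices $\omega$ satisfy
$$
\|x-\OMP_{60k}(\Phi_\omega x+\nu)\|_q\le C_0\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+C_0k^{1/q-1/2}\|\nu\|_2\quad\text{for all }\nu\in\R^n.
$$
\end{enumerate}
\end{thm}

Since $s>\epsilon D$, and $\epsilon D\ge s/2$ when $s\ge2$, we can solve for $D$.

\begin{cor}\label{co:qp}
Let $C\ge C_0$ and $2C_1(k\log(eN/k)+\log(1/\epsilon))\le n<L/(1+C)^2$. The least size $D_*$ of a $(q,p)$ instance optimal scheme with these parameters satisfies
$$
\frac{L}{2(1+C)^2\,\epsilon n}\le D_*\le\Big\lceil\frac{2C_1p'L}{\epsilon n}\Big\rceil .
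$$
\end{cor}

\begin{remark}
For fixed $p$ and $C$, the number of random bits needed is therefore $\log_2(L/(\epsilon n))+O(1)$, with an additive error. For $p=2$ the lower restriction on $n$ is, up to a constant, necessary for schemes of any size \cite{GNPRS}.
\end{remark}

We now turn to $p=q=2$, where $L=N$ and much more can be said. In the next two theorems the size is $D$, the order is $k$ and the failure probability is $\epsilon$.

\begin{thm}\label{th:l2}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(i)] Every $(2,2)$ instance optimal scheme has $C^2\ge\rho$.
\item[(ii)] There are $M$ and $C_2$, depending only on $\gamma$, such that for $n\ge C_2H$ some scheme with the decoder $\OMP_{Mk}$ is $(2,2)$ instance optimal with $C^2=(1+\gamma)(1+\rho)$.
\item[(iii)] If $\epsilon\le1/4$ and $N\ge10^5n^2$, then every $(2,2)$ instance optimal scheme has $C^2\ge1+10^{-5}\rho$.
\end{enumerate}
\end{thm}

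In the bound $1+\rho$, the first term pays for the tail $x-\beta_k(x)$, which is not recovered. The second pays for the error which the tail causes in the recovered entries. Part (iii) suggests that the two costs must be added. Our main result shows that, under moderate undersampling, only the larger one has to be paid.

\begin{thm}\label{th:sharp}
For each $0<\gamma<1$ there is $a=a(\gamma)$ with the following property. If $n\le N/2$ and
\begin{equation}\label{eq:range}
k\log(eN/k)\le N\,(DN/n)^{-a},
\end{equation}
then there is a $(2,2)$ instance optimal scheme with
$$
C^2=\max\{1,\rho\}+\gamma .
$$
\end{thm}

For fixed $\epsilon$ and $D$ of order $N/(\epsilon n)$, condition (\ref{eq:range}) allows $k$ and $n$ proportional to $N$. It also allows $k\le\sqrt N$ and $n\ge N^{1-c}$, for a small $c=c(\gamma)>0$ and large $N$. In the proportional case, Theorem \ref{th:l2}(i) and Theorem \ref{th:sharp} give the least size exactly.

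\begin{cor}\label{co:sharp}
Fix $C>1$, $0<\epsilon<1$ and $0<\tau<1/2$ such that $1/(C^2\tau)$ exceeds $1$ and is not an integer. Let $N\to\infty$, $n/N\to\tau$ and $k/N\to0$. For all large $N$, the least size of a $(2,2)$ instance optimal scheme with constant $C$ and failure probability $\epsilon$ is
$$
D_*=\Big\lceil\frac1\epsilon\Big\lfloor\frac1{C^2\tau}\Big\rfloor\Big\rceil .
$$
\end{cor}

Indeed, this is the least $D$ with $s>1/(C^2\tau)$. For example, if $\tau=1/50$, $C=2$ and $\epsilon=1/100$, then $1200$ matrices suffice and $1199$ do not.

\begin{remark}
The matrices above are obtained by the probabilistic method. If a constant of order $\epsilon^{-1/2}$ is acceptable, one can instead start from any $\Phi$ with $\delta_{31k}\le1/3$ and change only the signs of its columns. Krahmer and Ward \cite{KW} use independent signs for a related purpose, but here few sign patterns are needed. By \cite[Corollary 1.5]{MSS}, vectors with $\sum u_ju_j^T=\Id$ and $\|u_j\|_2^2\le t$ can be split into $D$ classes, each with $\|\sum u_ju_j^T\|\le(D^{-1/2}+t^{1/2})^2$. Let $D$ be the least power of $2$ with $D\ge\|\Phi\|^2$, and apply this to the columns of $\Phi/\|\Phi\|$, completed by short vectors to a tight frame. We get a partition $S_1,\dots,S_D$ of the columns with $\|\Phi_{S_j}\|^2\le5$. Form $\Phi_\omega$ by multiplying the columns in $S_j$ by the $(\omega,j)$ entry of a Hadamard matrix. Then
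$$
\frac1D\sum_\omega\|\Phi_\omega z\|_2^2=\sum_j\|\Phi z_{S_j}\|_2^2\le5\|z\|_2^2 .
$$
By Markov's inequality and Lemma \ref{le:omp} below, $\OMP_{30k}$ has constant $O(\epsilon^{-1/2})$. When $\|\Phi\|^2=O(N/n)$ and $\epsilon$ is fixed, this $D$ has the optimal order.
\end{remark}

\begin{remark}
When $n\ge C_2H$, Theorem \ref{th:l2} gives the best $C^2\geq 1$ within a factor $2(1+\gamma)$, and it shows that OMP is asymptotically optimal among all decoders as $\rho\to\infty$. By part (iii), Theorem \ref{th:sharp} does not extend to $N\ge10^5n^2$. We do not determine the exact constant outside the range (\ref{eq:range}). {\em How does it depend on $b$ when $N=n^b$ and $\rho$ is fixed?}
\end{remark}

\section{The proofs of Theorem \ref{th:qp}, Theorem \ref{th:l2} and Theorem \ref{th:sharp}}

Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. The one fact about OMP that we import is the following; it is also the case $\delta=1$ of \cite[Theorem 3]{Xu}.

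\begin{thm}[\cite{Zhang}]\label{th:zhang}
If $\delta_{31k}\le1/3$, $\bar x\in\Sigma_k$ and $y=\Phi\bar x+\nu$, then $\|r^{30k}\|_2=O(\|\nu\|_2)$.
\end{thm}

We need three lemmas. The first identifies the error of OMP to first order.

\begin{lem}\label{le:omp}
Let $M\ge30$ be an integer and $\delta_{(M+1)k}\le\delta\le1/3$. Let $\bar x\in\Sigma_k$ and $x^*=\OMP_{Mk}(\Phi\bar x+\nu)$. Then $\|x^*-\bar x\|_2=O(\|\nu\|_2)$. If $M\ge60$ and $W:=\supp(\bar x)\cup\Lambda^{Mk}$, then also
$$
\|x^*-\bar x-(\Phi^T\nu)_W\|_2=O(\delta+M^{-1/2})\|\nu\|_2 .
$$
\end{lem}

\begin{proof}
Let $30k\le j\le Mk$. The residual norms do not increase, so $\|r^j\|_2=O(\|\nu\|_2)$. Since $\Phi(c^j-\bar x)=\nu-r^j$, the RIP gives $\|c^j-\bar x\|_2=O(\|\nu\|_2)$. This contains the first claim. Applying the RIP on $W$, we also get
\begin{equation}\label{eq:first}
\|(\Phi^Tr^j)_W+c^j-\bar x-(\Phi^T\nu)_W\|_2=O(\delta)\|\nu\|_2 .
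\end{equation}
On $\Lambda^{Mk}$ we use (\ref{eq:first}) with $j=Mk$, for which $\Phi^Tr^j$ vanishes there. The set $W\setminus\Lambda^{Mk}$ has at most $k$ elements, and every $c^j$ vanishes on it. Step $j+1$ lowers the squared residual norm by at least $\frac34\|\Phi^Tr^j\|_\infty^2$. Hence some $j\in[30k,Mk)$ has $k\|\Phi^Tr^j\|_\infty^2=O(\|\nu\|_2^2/M)$. On $W\setminus\Lambda^{Mk}$ we use (\ref{eq:first}) with this $j$.
\end{proof}

All our upper bounds use the same observation. If the average of $D$ numbers over every $s$-element subset is at most $t$, then at most $s-1\le\epsilon D$ of the numbers exceed $t$. Put
$$
U:=\{z\in\R^N:\|z\|_2\le1,\ \|z\|_p\le k^{1/p-1/2}\}.
$$

\begin{lem}\label{le:gauss}
Let $1<p\le2$, $0<\delta\le1/3$ and $\alpha\in\mathbb N$. There is $c(\alpha,\delta)$ such that, if $n\ge c(\alpha,\delta)H$, there are matrices $\Phi_1,\dots,\Phi_D$ with $\delta_{\alpha k}\le\delta$ for which, with $G_\omega:=\Phi_\omega^T\Phi_\omega-\Id$,
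\begin{align}
\frac1s\sum_{\omega\in I}\|\Phi_\omega z\|_2&\le2+\sqrt{\frac{p'L}{ns}},\label{eq:g1}\\
\frac1s\sum_{\omega\in I}\max_{\#W\le\alpha k}\|(G_\omega z)_W\|_2&\le\sqrt\rho+O(\delta)\sqrt{1+\rho}\label{eq:g2}
\end{align}
for all $z\in U$ and all sets $I$ of $s$ indices.
\end{lem}

\begin{proof}
A matrix with independent $N(0,1/n)$ entries has $\delta_{\alpha k}\le\delta$ with probability at least $1/2$ \cite[Chapter 9]{FR}. Draw the $\Phi_\omega$ independently from this law, conditioned on that event. Conditioning multiplies the probability of an event about $s$ matrices by at most $2^s$. As $H\ge1+\log(D/s)$, we have
$$
\binom Ds2^se^{-3sH}\le(2e^{-2H})^s<\tfrac12 .
$$
It therefore suffices to fix $I$, to take unconditioned matrices, and to show for each of the two estimates that, with probability at least $1-e^{-3sH}$, either it holds or the RIP fails.

For an $r\times N$ standard Gaussian matrix $\Gamma$, the Chevet--Gordon inequality \cite{Gordon} and Gaussian concentration give, with probability at least $1-e^{-h}$,
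$$
\sup_{z\in U}\|\Gamma z\|_2\le\sqrt r+\E\sup_{z\in U}\langle g,z\rangle+\sqrt{2h},
$$
where $g$ is a standard Gaussian vector. The middle term is at most $k^{1/p-1/2}\E\|g\|_{p'}\le\sqrt{p'L}$. Stack the matrices $\sqrt n\,\Phi_\omega$, $\omega\in I$, and take $r=ns$ and $h=3sH$. The Cauchy--Schwarz inequality then gives (\ref{eq:g1}) when $n\ge6H$.

Next fix unit vectors $u_\omega$, $\omega\in I$. We have
$$
G_\omega u_\omega=(\|\Phi_\omega u_\omega\|_2^2-1)u_\omega+n^{-1/2}\|\Phi_\omega u_\omega\|_2\,g_\omega,
$$
where $g_\omega$ is standard Gaussian on $u_\omega^\perp$ and independent of $\Phi_\omega u_\omega$. Condition on the vectors $\Phi_\omega u_\omega$, and suppose that their squared norms lie in $[1-\delta,1+\delta]$. The average of the second terms is then a centred Gaussian vector with covariance at most $\frac{1+\delta}{ns}\Id$. So, with probability at least $1-e^{-h}$,
\begin{equation}\label{eq:g3}
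\Big\|\frac1s\sum_{\omega\in I}G_\omega u_\omega\Big\|_2\le\delta+\sqrt{\frac{1+\delta}{ns}}\,\big(\sqrt N+\sqrt{2h}\big).
\end{equation}
Let $\mathcal N$ be a union of $\delta$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{\alpha k,N\}$, with $\log\#\mathcal N=O_{\alpha,\delta}(H)$. Take $h=3sH+s\log\#\mathcal N$ and a union bound over $(u_\omega)\in\mathcal N^s$. If $c(\alpha,\delta)$ is large, then $2h\le\delta^2ns$. Finally,
$$
\max_{\#W\le\alpha k}\|(G_\omega z)_W\|_2\le(1-\delta)^{-1}\max_{u\in\mathcal N}\langle G_\omega u,z\rangle,
$$
so (\ref{eq:g3}) implies (\ref{eq:g2}).
\end{proof}

For the third lemma, a {\em word} is a finite sequence $w=\omega_1\cdots\omega_j$ in $\{1,\dots,D\}$ in which neighbouring letters differ. Its length is $|w|=j$, and the empty word is allowed. For matrices $A_1,\dots,A_D$ we write $A_w:=A_{\omega_1}\cdots A_{\omega_j}$ and $A_\emptyset:=\Id$. For $n\le N/2$, put
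$$
\tau:=n/N,\qquad\kappa:=\sqrt{N/n-1}\ge1,\qquad Q:=DN/n\ge2 .
$$
Given an integer $J\ge1$, we write $O^*(t)$ for a quantity of modulus at most $Q^{c}t$, where $c$ depends only on $J$.

The lemma is a quantitative form, on sparse vectors, of Voiculescu's asymptotic freeness \cite{Voi}. We prove it by the standard Schwinger--Dyson method, because the bounds must be uniform in $\tau$ and $D$.

\begin{lem}\label{le:free}
Let $n\le N/2$ and $1\le K\le N$. There are orthogonal projections $P_1,\dots,P_D$ of rank $n$ such that $A_\omega:=(P_\omega-\tau\Id)/\sqrt{\tau(1-\tau)}$ satisfy
\begin{equation}\label{eq:free}
\big|\langle A_wu,A_{w'}u'\rangle-{\bf 1}_{w=w'}\langle u,u'\rangle\big|\le\delta\|u\|_2\|u'\|_2
\end{equation}
for all $u,u'\in\Sigma_K$ and all words $w,w'$ of length at most $J$, where $\delta=O^*\big(\sqrt{K\log(eN/K)/N}\big)$.
\end{lem}

\begin{proof}
Conjugate a fixed projection of rank $n$ by $D$ independent Haar distributed elements of $SO(N)$, and put $B_\omega:=P_\omega-\tau\Id$. Then $\|B_\omega\|\le1$ and $\tr B_\omega=0$. If $F$ is a $\lambda$-Lipschitz function of the rotations, for the $\ell_2$ sum of the Hilbert--Schmidt metrics, then
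\begin{equation}\label{eq:conc}
\PP(|F-\E F|>t)\le2\exp(-cNt^2/\lambda^2)
\end{equation}
with an absolute $c>0$ \cite[Theorem 5.17]{Meckes}.

We claim that $\E(\tr B_w)^2=O_j(1)$ for each word of length $j\ge1$, and argue by induction on $j$. The case $j=1$ is clear. The function $\tr B_w$ is $2j\sqrt N$-Lipschitz, so its variance is $O_j(1)$ and only its mean has to be bounded. If $w=\omega w'\omega$, then $w'$ is non-empty and
$$
\tr B_w=\tr(B_\omega^2B_{w'})=(1-2\tau)\tr B_{\omega w'}+\tau(1-\tau)\tr B_{w'},
$$
so the induction hypothesis applies.

Otherwise the first letter $\omega$ of $w$ differs from the last. For antisymmetric $X$, replacing $B_\omega$ by $e^{tX}B_\omega e^{-tX}$ does not change $\E\,\tr(XB_w)$. Differentiating at $t=0$ gives
$$
\sum_{w=w'\omega w''}\E\,\tr\big(XB_{w'}(XB_\omega-B_\omega X)B_{w''}\big)=0 .
$$
Sum this over $X=e_ie_l^T-e_le_i^T$, $i<l$, using $\sum_X\tr(XYXZ)=\tr(Y^TZ)-\tr Y\,\tr Z$. Since $|\tr(Y^TZ)|\le N$ for contractions $Y,Z$, we obtain
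$$
\Big|\sum_{w=w'\omega w''}\E\big(\tr B_{w'}\,\tr B_{\omega w''}-\tr B_{w'\omega}\,\tr B_{w''}\big)\Big|\le2jN .
$$
The first product with $w'=\emptyset$ is $N\,\tr B_w$. Every other product involves two non-empty words shorter than $w$, so its expectation is $O_j(1)$. The claim follows.

By invariance under conjugation, $\E B_w=N^{-1}(\E\,\tr B_w)\Id$. For unit vectors $u,u'$, the function $\langle u,B_wu'\rangle$ therefore has mean $O_j(1/N)$, and it is $2j$-Lipschitz. Apply (\ref{eq:conc}) with a union bound over the at most $2JD^{2J}$ non-empty words of length at most $2J$, and over $\frac14$-nets of the unit spheres of the $K$-dimensional coordinate subspaces. As $1/(\tau(1-\tau))\le2Q$, we find projections with
\begin{equation}\label{eq:word}
\langle u,A_wu'\rangle=O^*\big(\sqrt{K\log(eN/K)/N}\big)
\end{equation}
for all these words and all unit vectors $u,u'\in\Sigma_K$.

The eigenvalues of $A_\omega$ are $\kappa$ and $-1/\kappa$, so $A_\omega^2=\Id+(\kappa-1/\kappa)A_\omega$. Use this identity to remove the common initial letters of $w$ and $w'$ one at a time. It expresses $A_w^TA_{w'}-{\bf 1}_{w=w'}\Id$ as a combination of at most $J+1$ matrices $A_v$ with $1\le|v|\le2J$, with coefficients bounded by $\kappa$. Now (\ref{eq:word}) gives (\ref{eq:free}).
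\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{th:qp}]
(i) We apply the null space argument of \cite{CDD} to several matrices at once. The $s$ most likely points of $\Omega$ form a set $I$ of probability at least $s/D>\epsilon$. Let $\eta$ lie in the kernel of every $\Phi_\omega$, $\omega\in I$. For each $t>0$, some $\omega\in I$ satisfies (\ref{eq:io}) for $x=t\eta$, and its output is $\Delta_\omega(0)$. Dividing by $t$ and letting $t\to\infty$, we get
\begin{equation}\label{eq:nsp}
\|\eta\|_q\le Ck^{1/q-1/p}\sigma_k(\eta)_p .
\end{equation}
Let $P$ be the orthogonal projection onto the span of the rows of these matrices, and let $r\le ns$ be its rank. By averaging over supports and signs, there is $u\in\{0,\pm1\}^N$ with $k$ non-zero entries and $\|Pu\|_2^2\le kr/N$. Take $\eta=u-Pu$. H\"older's inequality gives
$$
\|\eta\|_q\ge\|\eta_{\supp(u)}\|_q\ge k^{1/q}\big(1-\sqrt{r/N}\big),\qquad
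\sigma_k(\eta)_p\le N^{1/p-1/2}\|Pu\|_2\le k^{1/p}\sqrt{r/L}.
$$
Since $L\le N$, (\ref{eq:nsp}) yields $1\le(1+C)\sqrt{r/L}$.

(ii) Use Lemma \ref{le:gauss} with $\alpha=62$ and $\delta=1/3$. The rest follows the pattern of \cite{Xu}. Put $\bar x=\beta_{2k}(x)$, $z=x-\bar x$ and $\sigma=k^{1/2-1/p}\sigma_k(x)_p$. From $\|z\|_p\le\sigma_k(x)_p$ and $\|z\|_\infty\le k^{-1/p}\sigma_k(x)_p$ we get $z\in\sigma U$ and $\|z\|_q\le k^{1/q-1/2}\sigma$. By (\ref{eq:g1}), all but at most $\epsilon D$ indices have $\|\Phi_\omega z\|_2\le3\sigma$. For these, Lemma \ref{le:omp} with $2k$ in place of $k$ and $M=30$ shows that the output $x^*$ satisfies $\|x^*-\bar x\|_2=O(\sigma+\|\nu\|_2)$. As $x^*-\bar x\in\Sigma_{62k}$,
$$
\|x^*-x\|_q\le(62k)^{1/q-1/2}\|x^*-\bar x\|_2+\|z\|_q=O\big(k^{1/q-1/2}(\sigma+\|\nu\|_2)\big).
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:l2}]
(i) We may assume $ns<N$. With $P$ as in the last proof, choose $i$ with $P_{ii}\le ns/N$, and let $\eta=e_i-Pe_i$. Then $\|\eta\|_2^2=\eta_i=1-P_{ii}$, so $\sigma_k(\eta)_2^2\le P_{ii}(1-P_{ii})$. By (\ref{eq:nsp}), $1\le C^2P_{ii}\le C^2/\rho$.

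(ii) Let $0<\lambda<1/2$, and put $\delta=\lambda^2$, $M=\lceil60\lambda^{-4}\rceil$ and $R=\sqrt{1+\rho}$. Use Lemma \ref{le:gauss} with $p=2$ and $\alpha=M+1$. Let $z=x-\beta_k(x)$. If $z=0$, recovery is exact by Lemma \ref{le:omp}, so we may assume $\|z\|_2=1$. Write $\psi_\omega$ for the maximum in (\ref{eq:g2}). By (\ref{eq:g1}) and (\ref{eq:g2}), all but at most $\epsilon D$ indices satisfy
$$
\psi_\omega+\lambda\|\Phi_\omega z\|_2\le\sqrt\rho+O(\lambda R).
$$
In particular $\|\Phi_\omega z\|_2=O(R/\lambda)$ for these indices. Apply Lemma \ref{le:omp} with $\bar x=\beta_k(x)$ and $\nu=\Phi_\omega z$. It shows that $x^*-x$ differs from $(G_\omega z)_W-z_{W^c}$ by a vector of norm $O(\lambda R)$. Hence
$$
\|x^*-x\|_2\le\sqrt{1+\psi_\omega^2}+O(\lambda R)\le(1+O(\lambda))R .
$$
It remains to take $\lambda$ to be a small multiple of $\gamma$.

(iii) We build a random signal with one coefficient hidden from each of about $s$ matrices, and with a tail that no single matrix can learn. Let $P_\omega$ be the projection onto the row space of $\Phi_\omega$, and put $b=2n/N$. Choose $i$ with $\E_\omega(P_\omega)_{ii}\le n/N$. The set $\{\omega:(P_\omega)_{ii}\le b\}$ has probability at least $1/2$. Let $I$ consist of its $3s$ most likely points, or of all of them if there are fewer. Then
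$$
\PP(I)\ge\min\{1/2,\ 3s/(2D)\}>3\epsilon/2 .
$$
Let $V$ be the matrix with columns $v_\omega=P_\omega e_i$, $\omega\in I$, so that $\|v_\omega\|_2^2\le b$. Let $\xi$ be a centred Gaussian vector with covariance $(\Id+V^TV/b)^{-1}$, and set
$$
x=\sum_{\omega\in I}\xi_\omega(e_i-v_\omega),\qquad z=x-x_ie_i .
$$
The vector $z$ is a coordinate projection of $-V\xi$. So its covariance is at most $b\,\Id$ and has rank at most $3s$. Therefore $\E\|z\|_2^2\le3sb=6/\rho$.

Fix $\omega\in I$, and put $\hat x=\Delta_\omega(\Phi_\omega x)$ and $\hat z=\hat x-\hat x_ie_i$. Given the other coordinates of $\xi$, the variance of $\xi_\omega$ is $(1+\|v_\omega\|_2^2/b)^{-1}\ge1/2$. Since $\Phi_\omega(e_i-v_\omega)=0$, the vector $\hat x$ is determined by those other coordinates, while $x_i$ contains $\xi_\omega$ with coefficient at least $1/2$. Thus $x_i-\hat x_i$ is conditionally Gaussian with variance at least $1/8$, and $|x_i-\hat x_i|\ge1/25$ with probability at least $0.9$.

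Let $\theta=\hat z/\|\hat z\|_2$, or $\theta=0$ if $\hat z=0$. Then $\|z-\hat z\|_2^2\ge\|z\|_2^2-\langle\theta,z\rangle^2$. The Gaussian vector $\mu=\E(z\mid\Phi_\omega x)$ has covariance at most $b\,\Id$ and of rank at most $n$. The vector $z-\mu$ is independent of $\Phi_\omega x$ and has covariance at most $b\,\Id$. Hence
$$
\E\langle\theta,z\rangle^2\le(n+1)b\le4n^2/N .
$$
Using Markov's inequality twice, we find that with probability at least $0.7$
$$
\|x-\hat x\|_2^2\ge\|z\|_2^2+\frac1{625}-\frac{40n^2}N\ge\|z\|_2^2+10^{-3}\qquad\text{and}\qquad\|z\|_2^2\le\frac{60}\rho .
$$
If $C^2<1+10^{-5}\rho$, then on this event $\|x-\hat x\|_2>C\|z\|_2\ge C\sigma_k(x)_2$. The failure probability averaged over $x$ is then at least $0.7\,\PP(I)>\epsilon$, a contradiction.
\end{proof}

The idea of the last proof is as follows. To disturb the estimate of $x_i$ made with $\Phi_\omega$, the tail must have a component along $A_\omega e_i$. A decoder which drew another matrix $\Phi_{\omega'}$ can detect this component and recover it, which lowers its own error. That estimate can in turn be disturbed along $A_{\omega'}A_\omega e_i$, and so on. We follow this chain for $J$ steps with slowly decreasing weights, and set the losses of one decoder against the gains of the others.

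\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $J=\lceil2/\gamma\rceil$, let $m$ be a positive integer to be chosen, and put $K=32JD^Jm^Jk$. Take the projections and the number $\delta$ from Lemma \ref{le:free}, and choose $n\times N$ matrices with
$$
\Phi_\omega^T\Phi_\omega=P_\omega/\tau=\Id+\kappa A_\omega .
$$
We shall check at the end that $K\le N$ and $\kappa\delta\le1/3$. By (\ref{eq:free}), each $\Phi_\omega$ then has $\delta_K\le1/3$.

{\em The decoder.} Let $\mathcal W_\omega$ be the set of words of length less than $J$ which do not begin with $\omega$, including the empty word. Put $\theta_j=1-j/J$ and $K_j=m^{j+1}k$. Given $y$, compute $u^\omega=\OMP_{30k}(y)$ with the matrix $\Phi_\omega$, and set
$$
g_w^\omega:=A_w^T\Phi_\omega^T(y-\Phi_\omega u^\omega),\qquad
\Delta_\omega(y):=u^\omega+\sum_{w\in\mathcal W_\omega}\theta_{|w|}\,A_w\,\beta_{K_{|w|}}(g_w^\omega).
$$

{\em Common index sets.} Fix $x$, put $z=x-\beta_k(x)$ and $\sigma=\|z\|_2$, and run each decoder on its own data $y=\Phi_\omega x$. Write
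$$
d^\omega:=x-u^\omega=z+f^\omega,\qquad f^\omega\in\Sigma_{31k}.
$$
Lemma \ref{le:omp} and $\|\Phi_\omega\|\le\sqrt Q$ give $\|f^\omega\|_2=O^*(\sigma)$. For $w\in\mathcal W_\omega$ we have
\begin{equation}\label{eq:obs}
g_w^\omega=A_w^Td^\omega+\kappa A_{\omega w}^Td^\omega,\qquad\|g_w^\omega\|_2=O^*(\sigma).
\end{equation}
Let $S_w^\omega$ be the set of $K_{|w|}$ indices kept in $g_w^\omega$. Let $T_{-1}$ be the union of the supports of $\beta_k(x)$ and of all the $u^\omega$. For $0\le j<J$, let $T_j$ be the union of $T_{j-1}$ and of the sets $S_w^\omega$, over all $\omega$ and all $w\in\mathcal W_\omega$ of length $j$. Then
$$
\#T_{j-1}\le32JD^Jm^jk\le K\qquad(0\le j\le J).
$$

{\em The error of one decoder.} Fix $\omega$ and drop it from the superscripts. For $w\in\mathcal W_\omega$ of length $j$, put $R_w=S_w\cup T_{j-1}$ and $q_w=(g_w)_{R_w}$. Thus
\begin{equation}\label{eq:nest}
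T_{j-1}\subset R_w\subset T_j .
\end{equation}
Outside $S_w$, the entries of $g_w$ have modulus at most $\|g_w\|_2/\sqrt{K_j}$. Therefore
$$
\|q_w-\beta_{K_j}(g_w)\|_2\le\sqrt{\#T_{j-1}/K_j}\,\|g_w\|_2=O^*(m^{-1/2}\sigma).
$$
Let $\mathcal E$ stand for any term of size $O^*((\delta+m^{-1/2})\sigma^2)$. There are $O^*(1)$ words, and $\|A_w\|=O^*(1)$. Using the last bound and then (\ref{eq:free}), we obtain
\begin{align*}
\|x-\Delta_\omega(\Phi_\omega x)\|_2^2
&=\Big\|d-\sum_{w\in\mathcal W_\omega}\theta_{|w|}A_wq_w\Big\|_2^2+\mathcal E\\
&=\|d\|_2^2+\sum_{w\in\mathcal W_\omega}\Big(\theta_{|w|}^2\|q_w\|_2^2-2\theta_{|w|}\langle q_w,A_w^Td\rangle\Big)+\mathcal E\\
&\le\|d\|_2^2+\sum_{w\in\mathcal W_\omega}\theta_{|w|}\Big(\kappa^2\|(A_{\omega w}^Td)_{R_w}\|_2^2-\|(A_w^Td)_{R_w}\|_2^2\Big)+\mathcal E .
\end{align*}
In the last line we used $\theta_j^2\le\theta_j$ and completed the square by means of (\ref{eq:obs}).

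The vectors $d$ and $z$ agree outside $T_{-1}$, so the negative term of the empty word gives $\|d\|_2^2-\|d_{R_\emptyset}\|_2^2\le\sigma^2$. For a non-empty word $v$ with $|v|\le J$ and a set $T$ with $\#T\le K$, (\ref{eq:free}) gives $\|(A_v^Tf)_T\|_2\le\delta\|f\|_2$. In all the other terms we may therefore replace $d$ by $z$, at a cost $\mathcal E$. Define
$$
E_v:=\|(A_v^Tz)_{T_{|v|-1}}\|_2^2\qquad(1\le|v|\le J).
$$
These numbers do not depend on $\omega$. Let $v_1$ denote the first letter of $v$. By (\ref{eq:nest}) and $\theta_J=0$,
\begin{equation}\label{eq:one}
\|x-\Delta_\omega(\Phi_\omega x)\|_2^2\le\sigma^2+\kappa^2\sum_{v:\,v_1=\omega}\theta_{|v|-1}E_v-\sum_{v:\,v_1\ne\omega}\theta_{|v|}E_v+\mathcal E .
\end{equation}

{\em Averaging.} Average (\ref{eq:one}) over a set $I$ of $s$ indices. If $v_1\notin I$, the coefficient of $E_v$ is at most $0$. If $v_1\in I$ and $|v|=j$, then, because $\kappa^2+1=\rho s$, the coefficient is
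$$
\frac{\kappa^2\theta_{j-1}-(s-1)\theta_j}{s}=(\rho-1)\theta_{j-1}+\frac{s-1}{sJ}\le\max\{0,\rho-1\}+\frac1J .
$$
To bound $\sum_vE_v$, let $h=\sum_vA_v(A_v^Tz)_{T_{|v|-1}}$. Then $\sum_vE_v=\langle h,z\rangle\le\sigma\|h\|_2$, while (\ref{eq:free}) gives $\|h\|_2^2\le(1+O^*(\delta))\sum_vE_v$. Hence $\sum_vE_v\le(1+O^*(\delta))\sigma^2$. Since $\rho\le Q$, we arrive at
\begin{equation}\label{eq:avg}
\frac1s\sum_{\omega\in I}\|x-\Delta_\omega(\Phi_\omega x)\|_2^2\le\Big(\max\{1,\rho\}+\frac\gamma2+O^*(\delta+m^{-1/2})\Big)\sigma^2 .
\end{equation}

{\em The parameters.} The exponents hidden in $O^*$ depend only on $J$, and not on $m$. As $Q\ge2$, we can choose $m=\lceil Q^{a_1}\rceil$, with $a_1=a_1(\gamma)$, so that the term $O^*(m^{-1/2})$ in (\ref{eq:avg}) is at most $\gamma/4$. Then $K\le Q^{a_2}k$ for some $a_2=a_2(\gamma)$. If $a\ge a_2$, condition (\ref{eq:range}) gives $K\le N$ and $\delta=O^*(Q^{(a_2-a)/2})$. For a large enough $a=a(\gamma)$ we thus have $\kappa\delta\le1/3$, and the term $O^*(\delta)$ in (\ref{eq:avg}) is at most $\gamma/4$.

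The right side of (\ref{eq:avg}) is now at most $(\max\{1,\rho\}+\gamma)\,\sigma_k(x)_2^2$ for every $I$. So the squared error exceeds this value for at most $s-1\le\epsilon D$ indices $\omega$.
\end{proof}

\end{document}
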